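# The Optimal Damped Step Size and Self-Concordance Constant for the Karcher Mean on Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ji, Manton and Moore found that the Karcher mean cost on hyperbolic space is self-concordant with constant $\sqrt{16/27}$, and minimized it using a step size computed from two directional derivatives. This paper determines how far the constant and the step size can be improved. On every symmetric Hadamard manifold we characterize, up to limits and additive constants, the restrictions of weighted Karcher costs to a given geodesic. It follows that the optimal constant is $\sqrt{16\kappa/27}$, where $-\kappa$ is the least sectional curvature. We also obtain a closed-form step whose worst-case decrease, over all data points and weights, cannot be beaten by any rule using the same two derivatives. On a general $n$-dimensional Hadamard manifold with Ricci curvature at most $-(n-1)$, a constant valid for all Karcher costs is at least $\sqrt{16/27}$, and only hyperbolic space attains this value.

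**Keywords:** Self-concordance; step-size selection; Karcher mean; symmetric space; lower bound; Pick function.

## 1. INTRODUCTION

The center of mass of Karcher [1977] is the standard way to average data on a manifold of nonpositive curvature, such as hyperbolic space or the positive definite matrices. It is usually computed by descent along geodesics. Exact geodesic searches are costly, so explicit step sizes are of interest. Afsari et al. [2013] and Bini and Iannazzo [2013] derive such steps from Hessian bounds that depend on the distances to the data.

Another approach uses self-concordance, which Jiang et al. [2007] defined on manifolds by bounding the third derivative along geodesics. Ji et al. [2008] based a conjugate gradient method on this notion. Their step size needs only the first and second derivatives in the search direction. It applies to the hyperbolic Karcher cost, which is self-concordant with constant $\sqrt{16/27}$ by their Lemma 4; see also Ji [2007].

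The closest later work is Hirai et al. [2023], which uses a stronger definition that also bounds mixed third derivatives. In their normalization, where larger is better, the squared distance is 8-self-concordant on hyperbolic space, and this is sharp. On the positive definite matrices they prove the value 2 and conjecture the value 8. Criscitiello et al. [2026] give lower bounds for a different quantity, the parameter of a barrier.

We ask for the best constant and the best step that the structure of the Karcher cost permits. On symmetric spaces, one result answers both questions. Let $\phi$ be the restriction of a weighted Karcher cost to a unit-speed geodesic, and let $-\rho^2<0$ be the least curvature of a plane containing its direction. We prove that

$$\phi''(t)=1+\int_{-1}^{1}\frac{d\nu(\lambda)}{(\cosh\rho t+\lambda\sinh\rho t)^2} \tag{1}$$

for a finite measure $\nu\ge0$, and that every such measure occurs in the limit. Thus, as far as a geodesic search can tell, no symmetric space is harder than a hyperbolic plane of curvature $-\rho^2$. The proof continues $\phi$ to complex time inside the crown domain of Akhiezer and Gindikin [1990].

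Formula (1) gives the optimal constant. On the positive definite matrices it is $\sqrt{8/27}\approx0.54$, where the theorem of Hirai et al. gives 2. The formula also gives the worst-case optimal step among rules that use two directional derivatives. A short separate argument handles mixed derivatives and proves the conjecture of Hirai et al., with the sharp value 16 in place of 8.

Section 2 proves a lower bound on the constant for general Hadamard manifolds, together with its equality case. Section 3 establishes (1) and the optimal constants. Section 4 derives the optimal step, and Section 5 compares it with the original step on the hyperboloid.

## 2. KARCHER COSTS ON HADAMARD MANIFOLDS

### 2.1 Notation

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$. That is, $M$ is complete, simply connected and nonpositively curved. We write $|H|$ for the length of a tangent vector and $\|\cdot\|$ for operator norms. The Jacobi operator $R_H:V\mapsto R(V,H)H$ is negative semidefinite. Put

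$$\rho(H)=\|R_H\|^{1/2},\qquad \kappa=\sup_{|H|=1}\rho(H)^2 .$$

Then $-\kappa$ is the infimum of the sectional curvature. Let $\nabla_H^jf(p)$ denote the $j$th derivative of $t\mapsto f(\mathrm{Exp}_p\,tH)$ at $0$.

**Definition 1.** A *Karcher cost* is a function

$$f(p)=\frac12\sum_{i=1}^m w_i\,d^2(p,p_i),\qquad w_i>0,\quad \sum_i w_i=1 .$$

It is *self-concordant with constant* $M_f$ if $|\nabla^3_Hf(p)|\le M_f(\nabla_H^2f(p))^{3/2}$ for all $p$ and $H$.

Every Karcher cost is smooth and satisfies $\nabla^2_Hf\ge|H|^2$. Multiplying a function by $m$ divides its constant by $\sqrt m$, so the upper bounds below also cover the unnormalized sum used by Ji et al. [2008].

### 2.2 A Lower Bound on the Constant

Let $c$ be a unit-speed geodesic. For $r>0$, let $S(r)$ be the Hessian of $d(\cdot,c(0))$ at $c(r)$, restricted to $\dot c^\perp$ and written in a parallel frame. Recall that $S>0$ and that

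$$S'+S^2+R_{\dot c}=0. \tag{2}$$

**Lemma 1.** Suppose that $f=\frac12d^2(\cdot,c(0))$ is self-concordant with constant $M_f$, and put $\mu=M_f\sqrt{27/16}$. Then, for all $r>0$,

$$-2\mu S\le \frac3rS+S'-2S^2\le2\mu S,\qquad S\le\Big(\mu+\frac3{2r}\Big)I. \tag{3}$$

*Proof.* Follow the geodesic through $c(r)$ with velocity $V=a\dot c+w$, where $w\perp\dot c$. The first three derivatives of the distance to $c(0)$ are $a$, $\langle Sw,w\rangle$ and $\langle(\nabla_VS)V,V\rangle$, with $S$ now viewed as the full Hessian tensor. This tensor annihilates the radial field, so $(\nabla_wS)\dot c=-S^2w$ and $(\nabla_{\dot c}S)\dot c=0$.

Put $x=r\langle Sw,w\rangle$. Then $\nabla_V^2f=a^2+x$, and the part of $\nabla^3_Vf$ that is even in $w$ equals

$$a\langle Qw,w\rangle,\qquad Q=3S+r(S'-2S^2).$$

Average the self-concordance inequalities for $w$ and $-w$, and take $a^2=x/2$. This gives $|\langle Qw,w\rangle|\le2\mu x$, which is the first assertion.

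Multiplying the left inequality in (3) on both sides by $T=S^{-1}$ gives

$$T'\le(2\mu+3/r)T-2I .$$

Fix a parallel unit vector $w$ and put $\tau=\langle Tw,w\rangle>0$. Suppose that $(2\mu+3/r_0)\tau(r_0)-2=-\varepsilon<0$ for some $r_0$. Then $\tau$ decreases from $r_0$ on, with $\tau'\le-\varepsilon$, which contradicts its positivity. Hence $T\ge2(2\mu+3/r)^{-1}I$. ∎

We now let the center recede to infinity, a classical device for (2); see Green [1958].

**Theorem 2.** Suppose that all the costs $\frac12d^2(\cdot,p)$, $p\in M$, are self-concordant with a common constant $C>0$.

1. The curvature is bounded, and $C\ge\sqrt{16\kappa/135}$.
2. If $\mathrm{Ric}\le-(n-1)\kappa_0$ with $\kappa_0>0$, then $C\ge\sqrt{16\kappa_0/27}$. Equality is possible only if $M$ has constant curvature $-\kappa_0$.

*Proof.* Put $\mu=C\sqrt{27/16}$. Fix a complete unit-speed geodesic $c$, and apply Lemma 1 with center $c(-L)$. As $L\to\infty$, the resulting solutions of (2) are uniformly bounded on compact intervals. A subsequence therefore converges, together with its derivatives, to a solution on $\mathbb R$ with

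$$0\le S\le\mu I,\qquad S'-2S^2\le2\mu S .$$

Thus $-R_{\dot c}=S'+S^2\le3S^2+2\mu S\le5\mu^2I$, which proves part 1.

For part 2, suppose that $\mu^2\le\kappa_0$. The function $u=\mathrm{tr}(\mu I-S)$ is bounded and nonnegative, and

$$u'=\mathrm{tr}\,S^2+\mathrm{Ric}(\dot c,\dot c)\le\mu\,\mathrm{tr}\,S-(n-1)\kappa_0\le-\mu u .$$

So $e^{\mu t}u(t)$ is nonnegative and nonincreasing, and it tends to $0$ as $t\to-\infty$. It must vanish identically. Hence $S=\mu I$, and $R_{\dot c}=-\mu^2I$ on $\dot c^\perp$. Since $c$ was arbitrary, $M$ has constant curvature $-\mu^2$. The Ricci bound then forces $\mu^2=\kappa_0$. ∎

In particular, Lemma 4 of Ji et al. [2008] characterizes the hyperboloid among Hadamard manifolds with $\mathrm{Ric}\le-(n-1)$.

## 3. KARCHER COSTS ON SYMMETRIC SPACES

From now on, the Hadamard manifold $M$ is a symmetric space with $\kappa>0$.

### 3.1 The Matrix Model

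We use the following standard facts; see Helgason [1978] and Eberlein [1996]. The space $M$ is a product of a Euclidean space and irreducible factors of noncompact type. Squared distances add over the factors, and $\rho(H)$ is the maximum of its values on the components of $H$. Rescaling the metric of a factor does not change $\rho(H)$.

After rescaling, the adjoint representation describes each irreducible factor as follows. There is a connected real matrix group $G$ with Lie algebra $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ consists of skew-symmetric matrices and $\mathfrak p$ of symmetric matrices. The factor is

$$\{gg^T:g\in G\}=\{e^{2X}:X\in\mathfrak p\},$$

and $G$ acts on it by the isometries $P\mapsto gPg^T$. With the Frobenius inner product, $d(I,e^{2X})=|X|$. The geodesics are the curves $t\mapsto ge^{2tU}g^T$ with $U\in\mathfrak p$. Such a geodesic has speed $|U|$ and Jacobi operator $-(\mathrm{ad}\,U)^2$. The operator $\mathrm{ad}\,U$ is symmetric on $\mathfrak g$, it interchanges $\mathfrak k$ and $\mathfrak p$, and

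$$\rho(U)=\|\mathrm{ad}\,U\|=\|U\|.$$

### 3.2 Continuation to Complex Time

Let $\Omega=\{Y\in\mathfrak p:\|Y\|<\pi/2\}$. The matrices $ge^{2iY}g^T$ with $g\in G$ and $Y\in\Omega$ form the crown domain. We will write a complex geodesic $r\mapsto e^{2rX}$ in this form and show that the size of $Y$ is convex in $r$.

For $X\in\mathfrak p_{\mathbb C}=\mathfrak p+i\mathfrak p$, consider the following system for $Y(r)\in\Omega$ and $\xi(r)=a(r)+ib(r)\in\mathfrak p_{\mathbb C}$, where $D=\mathrm{ad}\,Y$:

$$\dot Y=\frac{D}{\sin D}\,b,\qquad \dot\xi=[\omega,\xi],\qquad \omega=i\tan(D)a-\tan(D/2)b. \tag{4}$$

The initial values are $Y(0)=0$ and $\xi(0)=X$. Even functions of $D$ preserve $\mathfrak p$, and odd functions map $\mathfrak p$ to $\mathfrak k$. So (4) is a real-analytic system on $\Omega\times\mathfrak p_{\mathbb C}$.

Call $X$ *admissible* if the solution exists on $[0,1]$. The admissible set is open. It contains $\mathfrak p$, since the solution is constant for real $X$.

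**Lemma 2.** Let $X$ be admissible, and let the subscript 1 denote values at $r=1$.

1. There is a real invertible matrix $g$, depending real-analytically on $X$, such that
$$e^{2X}=ge^{2iY_1}g^T,\qquad X=ge^{iY_1}\xi_1e^{-iY_1}g^{-1}.$$
2. We have $\|Y(r)\|\le r\|Y_1\|$ on $[0,1]$, $\ \|\mathrm{Im}\,X\|\le\|Y_1\|$, and $\langle Y_1,b_1\rangle\ge|Y_1|^2$.
3. If $\|Y_1\|\le\theta$ with $0<\theta<\pi/2$, then $\theta\cot\theta\int_0^1|b|^2dr\le\langle Y_1,b_1\rangle$.

Part 2 is an analogue of the sector bound for fractional powers of accretive matrices; see Drury [2015].

*Proof.* Put $v=(\cos D)^{-1}a$, and solve $\dot g=gv$ and $\dot O=\omega O$ with $g(0)=O(0)=I$. Then $g$ is real, $OO^T=I$ and $\xi=OXO^{-1}$. For $B=ge^{iY}O$, the formula for the derivative of the exponential gives

$$O(B^{-1}\dot B)O^{-1}=e^{-iD}v+\frac{1-e^{-iD}}{D}\dot Y+\omega .$$

The first term on the right is $a-i\tan(D)a$, and the second is $\tan(D/2)b+ib$. The right side therefore equals $\xi$. Hence $B^{-1}\dot B=X$ and $B=e^{rX}$. Part 1 follows from $e^{2X}=BB^T$ and $X=BXB^{-1}$ at $r=1$.

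Next let $\psi$ be a convex function on $\mathfrak p$ that is invariant under conjugation by $\exp\mathfrak k$ and smooth near $Y$. Let $N$ and $A\ge0$ be its gradient and Hessian at $Y$. Differentiating the invariance of $\psi$, and the resulting equivariance of its gradient, gives

$$[Y,N]=0,\qquad AD\eta=[N,\eta]\quad(\eta\in\mathfrak k). \tag{5}$$

On $\mathfrak p$ we thus have $AD^2=(\mathrm{ad}\,N)(\mathrm{ad}\,Y)$. This is a product of commuting symmetric operators on $\mathfrak g$, so it is symmetric. Therefore $A$ commutes with $D^2$, and with every even function of $D$.

Since $DN=0$, the first derivative of $\psi(Y(r))$ is $\langle N,b\rangle$. The second derivative is $\langle A\dot Y,b\rangle+\langle N,\dot b\rangle$, where

$$\dot b=[\tan(D)a,a]-[\tan(D/2)b,b].$$

By (5), $\langle N,[\eta,x]\rangle=\langle AD\eta,x\rangle$ for $\eta\in\mathfrak k$ and $x\in\mathfrak p$. Using $1/\sin s-\tan(s/2)=\cot s$, we obtain

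$$\frac{d^2}{dr^2}\psi(Y)=\langle AD\tan(D)a,a\rangle+\langle AD\cot(D)b,b\rangle\ge0 . \tag{6}$$

Both terms are nonnegative because $\|D\|<\pi/2$.

Apply (6) to the norms $\psi(Y)=(\mathrm{tr}\,Y^{2j})^{1/(2j)}$, $j=1,2,\dots$. The function $\psi(Y(r))$ is continuous and nonnegative, and it is locally convex wherever it is positive. It is therefore convex. It also vanishes at $r=0$.

Letting $j\to\infty$ gives $\|Y(r)\|\le r\|Y_1\|$. Since $\dot Y(0)=\mathrm{Im}\,X$, the second inequality of part 2 follows. The third is trivial if $Y_1=0$. Otherwise it says that the derivative of $|Y(r)|$ at $r=1$ is at least $|Y_1|$, which follows from the case $j=1$.

Finally, part 3 follows by integrating (6) with $\psi(Y)=|Y|^2/2$. ∎

**Lemma 3.** Let $Z(t)=g_0e^{2tU}g_0^T$, with $g_0\in G$ and $0\ne U\in\mathfrak p$. Then $\phi(t)=\frac12d^2(I,Z(t))$ extends holomorphically to the strip $|\mathrm{Im}\,t|<\pi/(2\|U\|)$. In the upper half of the strip,

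$$\mathrm{Im}\,\phi'(t)\ge|U|^2\,\mathrm{Im}\,t. \tag{7}$$

*Proof.* Consider the open set of $t\in\mathbb C$ for which $Z(t)$ has no eigenvalue in $(-\infty,0]$. Let $\mathcal T$ be its component containing $\mathbb R$. On $\mathcal T$, the principal logarithm defines a holomorphic function $X(t)=\frac12\log Z(t)$. It takes values in $\mathfrak p_{\mathbb C}$ by the identity theorem. The function $\phi=\frac12\mathrm{tr}\,X^2$ extends the given one, and

$$\phi'=\tfrac12\mathrm{tr}(XZ'Z^{-1})=\mathrm{tr}(Xg_0Ug_0^{-1}). \tag{8}$$

We must show that $\mathcal T$ contains the strip and that (7) holds. By complex conjugation, and by replacing $g_0$ with $g_0e^{sU}$ for real $s$, it suffices to consider $t=i\beta$ with $\beta\ge0$.

Call $\beta$ *good* if $i\beta\in\mathcal T$ and $X(i\beta)$ is admissible. This is an open condition, and it holds at $0$. Let $\beta_0>0$ be the largest number, at most $\pi/(2\|U\|)$, for which all of $[0,\beta_0)$ is good.

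We first prove (7) on $[0,\beta_0)$. Apply Lemma 2 to $X(i\beta)$, which gives $ge^{2iY_1}g^T=g_0e^{2i\beta U}g_0^T$. Multiply this identity on the right by the inverse of its complex conjugate to get

$$ge^{4iY_1}g^{-1}=g_0e^{4i\beta U}g_0^{-1}.$$

For small $\beta$ the matrix $Y_1$ is small, so taking logarithms yields

$$gY_1g^{-1}=\beta\,g_0Ug_0^{-1}. \tag{9}$$

Both sides are real-analytic in $\beta$, so (9) holds throughout $[0,\beta_0)$. The symmetric matrices $Y_1$ and $\beta U$ are thus similar, whence $\|Y_1\|=\beta\|U\|$ and $|Y_1|=\beta|U|$. By (8), (9) and Lemma 2(1), $\beta\phi'(i\beta)=\mathrm{tr}(\xi_1Y_1)$. Lemma 2(2) now gives

$$\beta\,\mathrm{Im}\,\phi'(i\beta)=\langle Y_1,b_1\rangle\ge\beta^2|U|^2, \tag{10}$$

which is (7).

It remains to exclude the case $\theta:=\beta_0\|U\|<\pi/2$. In that case, $\|\mathrm{Im}\,X(i\beta)\|\le\theta$ for $\beta<\beta_0$. The real and imaginary parts of $X$ are real symmetric matrices, so every eigenvalue of $X(i\beta)$ has imaginary part in $[-\theta,\theta]$. Hence the spectrum of $Z(i\beta)$ lies in the sector $|\arg z|\le2\theta<\pi$. By continuity, so does the spectrum of the invertible matrix $Z(i\beta_0)$. Thus $i\beta_0\in\mathcal T$, and $X(i\beta)$ and $\phi'(i\beta)$ are bounded on $[0,\beta_0]$.

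By the equality in (10) and Lemma 2(3), $\int_0^1|b|^2dr$ is bounded uniformly for $\beta<\beta_0$. Moreover,

$$|a|^2-|b|^2=\mathrm{Re}\,\mathrm{tr}\,\xi^2=\mathrm{Re}\,\mathrm{tr}\,X^2,$$

so $\int_0^1|\xi|\,dr$ is uniformly bounded too. Since $\|Y(r)\|\le\theta$, system (4) gives $|\dot\xi|\le C_\theta|\xi|^2$ for a constant $C_\theta$. Gronwall's inequality then bounds $|\xi(r)|$ uniformly.

All these solutions therefore stay in one compact subset of $\Omega\times\mathfrak p_{\mathbb C}$. By continuous dependence, the solution starting from $X(i\beta_0)$ cannot leave this set before time 1, so it exists on $[0,1]$. Hence $\beta_0$ is good, and openness contradicts its maximality. ∎

### 3.3 The Restrictions to a Geodesic

Fix $p\in M$ and a unit vector $H\in T_pM$. Write $\rho=\rho(H)$ and $\phi_f(t)=f(\mathrm{Exp}_p\,tH)$. If $\rho=0$, then $H$ lies in the Euclidean factor, and $\phi_f''\equiv1$ for every Karcher cost.

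**Theorem 3.** Suppose that $\rho>0$.

1. For every Karcher cost $f$, the function $\phi_f$ satisfies (1) for some finite measure $\nu\ge0$ on $[-1,1]$.
2. Conversely, let $\nu$ be any such measure, of mass $q$, and let $\sigma\in\mathbb R$. There are Karcher costs $f_j$ with $\phi_{f_j}'(0)=-\sigma$ and $\phi_{f_j}''(0)=1+q$ such that $\phi_{f_j}''$ converges locally uniformly to the right side of (1).

*Proof.* Apply Lemma 3 to each data point and each irreducible factor in which $H$ has a nonzero component, after moving the data point to $I$. The Euclidean factor satisfies (7) with equality. Adding the contributions shows that $F(t)=\phi_f'(t)-t$ is holomorphic on $|\mathrm{Im}\,t|<\pi/(2\rho)$, with $\mathrm{Im}\,F\ge0$ on the upper half.

The map $z=\tanh\rho t$ sends this strip conformally onto $\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$ and preserves the sign of the imaginary part. We use the Nevanlinna–Loewner representation of Pick functions, see Bhatia [1997, Section V.4]. It states that a holomorphic function on this slit plane, real on $(-1,1)$ and with nonnegative imaginary part in the upper half-plane, has the form

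$$\text{constant}+\int_{-1}^1\frac{z}{1+\lambda z}\,d\tilde\nu(\lambda)$$

for a finite measure $\tilde\nu\ge0$. Differentiating in $t$ gives (1) with $\nu=\rho\tilde\nu$.

For part 2, work in a factor on which $\rho$ is attained, and let $U$ be the corresponding component of $H$. Choose a maximal abelian subspace of $\mathfrak p$ containing $U$, and a root $\alpha$ with $\alpha(U)=\rho$. A root vector and its transpose generate a copy of $\mathfrak{sl}_2(\mathbb R)$, which commutes with $\ker\alpha$. Consequently, the geodesic lies in a totally geodesic submanifold that is a hyperbolic plane of some curvature $-c$, or the product of such a plane with a line. Its projection to the plane has speed $\rho/\sqrt c$.

Place one data point in this plane, at distance $L/\sqrt c$ from the projected geodesic and with foot at time $-s/\rho$. Let $E_{L,s}=\phi''-1$ for this one-point cost. At distance $r/\sqrt c$, the Hessian in the plane has radial eigenvalue $1$ and transverse eigenvalue $r\coth r$. The hyperbolic laws of sines and cosines therefore give

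$$E_{L,s}(t)=\frac{\rho^2}{c}(r\coth r-1)\frac{\sinh^2L}{\sinh^2r},\qquad\cosh r=\cosh L\cosh(\rho t+s). \tag{11}$$

As $L\to\infty$, we have $E_{L,s}(0)\to\infty$ and, locally uniformly,

$$\frac{E_{L,s}(t)}{E_{L,s}(0)}\to\frac{\cosh^2s}{\cosh^2(\rho t+s)}=\frac1{(\cosh\rho t+\tanh s\,\sinh\rho t)^2}.$$

Suppose first that $\nu=\sum_iq_i\delta_{\tanh s_i}$ is a finite sum. Give the point with parameters $(L,s_i)$ the weight $q_i/E_{L,s_i}(0)$. For large $L$ these weights sum to less than 1. Put the remaining weight at $\mathrm{Exp}_p\,t_0H$, whose one-point cost restricts to $(t-t_0)^2/2$. Choose $t_0$ so that $\phi'(0)=-\sigma$. These costs have the required properties as $L\to\infty$.

Every $\nu$ is a weak limit of such finite sums with the same mass. Since the integrand in (1) is jointly continuous, a diagonal sequence completes the proof. ∎

### 3.4 The Optimal Constants

**Corollary 4.** Every Karcher cost satisfies

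$$|\nabla_H^3f|\le2\rho(H)\,\big(\nabla_H^2f-|H|^2\big).$$

The least self-concordance constant valid for all Karcher costs on $M$ is $\sqrt{16\kappa/27}$. It cannot be lowered even for a single data point.

*Proof.* By homogeneity, take $|H|=1$. From (1), $\phi'''(0)=-2\rho\int\lambda\,d\nu$ and $\phi''(0)-1=\int d\nu$, which gives the inequality. The constant follows because $x-1\le2x^{3/2}/\sqrt{27}$ for $x\ge1$.

For the lower bound, take a unit vector with $\rho^2=\kappa$. The plane in the proof of Theorem 3 then has $c=\kappa$, because $\rho/\sqrt c\le1$ and $c\le\kappa$. Apply Theorem 2 to this plane, in which all one-point costs are congruent. ∎

Mixed derivatives are not visible along a single geodesic, so they require a different argument.

**Proposition 5.** For every Karcher cost $f$ and all tangent vectors $U,W$ at a point,

$$|(\nabla_W\mathrm{Hess}f)(U,U)|\le2\rho(U)\sqrt{\nabla_W^2f}\,\sqrt{\nabla_U^2f-|U|^2}\le\sqrt{\kappa\,\nabla_W^2f}\;\nabla_U^2f .$$

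*Proof.* The second inequality follows from $\rho(U)\le\sqrt\kappa\,|U|$ and the arithmetic-geometric mean inequality. The first is unaffected by rescaling, and passes to products and weighted averages by Cauchy–Schwarz. We may thus work at $I$ in the matrix model, with one data point and $X=\mathrm{grad}f$.

Put $h(x)=x\coth x$ and $h_0=h-1$. The Jacobi equation gives $\mathrm{Hess}f=h(\mathrm{ad}\,X)$. In a parallel frame along the direction $W$, the curvature is constant and $\dot X=h(\mathrm{ad}\,X)W$.

Decompose $W=\sum W_x$ and $U=\sum U_y$ along the orthogonal eigenspaces of $\mathrm{ad}\,X$ in $\mathfrak g$, indexed by eigenvalue. The bracket $[W_x,U_y]$ has eigenvalue $x+y$. The divided-difference formula for the derivative of a matrix function therefore gives

$$(\nabla_W\mathrm{Hess}f)(U,U)=\sum_{x,y}\coth x\,\big(h_0(x+y)-h_0(y)\big)\,\mathrm{tr}(U[W_x,U_y]).$$

Values at $x=0$ are understood as limits. Since $\sum_y\mathrm{tr}(U[W_x,U_y])=0$, we may replace the difference in parentheses by $h_0(x+y)-h_0(x)-h_0(y)$.

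Define $\zeta_x(s)=\frac12(\tanh(s+x)-\tanh s)$. The addition formula for $\tanh$ shows that

$$4\zeta_x^2=4\zeta_x\coth x-\mathrm{sech}^2(s+x)-\mathrm{sech}^2s .$$

Since $\int_{\mathbb R}\zeta_x=x$, it follows that $\int\zeta_x^2=h_0(x)$. By translation, $\int(\zeta_x-\zeta_{-y})^2=h_0(x+y)$. Hence

$$h_0(x+y)-h_0(x)-h_0(y)=-2\int\zeta_x\zeta_{-y}.$$

The derivative in question is thus $-2\int\mathrm{tr}(U[\widetilde W(s),\widetilde U(s)])\,ds$, where

$$\widetilde W=\sum_x(\coth x)\,\zeta_xW_x,\qquad\widetilde U=\sum_y\zeta_{-y}U_y .$$

The trace is at most $\rho(U)|\widetilde W||\widetilde U|$ in absolute value, and $\int|\widetilde U|^2=\nabla_U^2f-|U|^2$. Also $h_0\coth^2x\le h$, because $h^2-x^2=x^2/\sinh^2x\le h$. So $\int|\widetilde W|^2\le\nabla_W^2f$, and Cauchy–Schwarz finishes the proof. ∎

Hirai et al. [2023] call a function $\alpha$-self-concordant if its full third derivative has norm at most $2/\sqrt\alpha$ with respect to its Hessian. Proposition 5 gives $\alpha=8/\kappa$ for $d^2$. This is sharp, by restriction to a plane of curvature $-\kappa$ and their Theorem 5.16, which says that 8 is optimal in curvature $-1$. The positive definite matrices of order at least 2, with metric $\mathrm{tr}(P^{-1}UP^{-1}V)$, have $\kappa=1/2$. The optimal value there is 16.

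## 4. THE OPTIMAL DAMPED STEP

Let $H$ be a unit descent direction at $p$, and write

$$\sigma=-\nabla_Hf(p)>0,\qquad q=\nabla_H^2f(p)-1\ge0,\qquad\rho=\rho(H).$$

Ji et al. [2008] scale the cost so that its constant is 2. In the present notation, their step (22) becomes

$$t_{\rm d}=\frac{\sigma}{1+q+\frac12M_f\,\sigma\sqrt{1+q}}<\frac2{M_f}. \tag{12}$$

We take $M_f=\sqrt{16\kappa/27}$, the most favorable value allowed by Corollary 4.

By a *step rule* we mean any choice of $t\ge0$ as a function of $(p,H,\sigma,q)$. Its guarantees must hold on the whole class $\mathcal K$ of Karcher costs that have these two derivatives at $(p,H)$. For $\rho>0$, define

$$\Psi(t)=-\sigma t+\frac{t^2}2+\frac q{4\rho^2}\big(e^{2\rho t}-1-2\rho t\big).$$

This function is strictly convex. Its minimizer $t_*\in(0,\sigma]$ solves

$$t+\frac q{2\rho}(e^{2\rho t}-1)=\sigma. \tag{13}$$

In terms of the Lambert function $W_0$, the inverse of $x\mapsto xe^x$ on $[0,\infty)$,

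$$t_*=\sigma+\frac{q-W_0(q\,e^{q+2\rho\sigma})}{2\rho}. \tag{14}$$

When $\rho=0$ we have $q=0$, and we set $\Psi(t)=-\sigma t+t^2/2$ and $t_*=\sigma$.

Exponential majorants of this kind appear in Bach [2010] and Sun and Tran-Dinh [2019], under the condition $|\phi'''|\le C\phi''$. Here only the excess $\phi''-1$ can grow, and the majorant is the exact upper envelope of the class.

**Theorem 6.** For every $t\ge0$,

$$\sup_{f\in\mathcal K}\big(\phi_f(t)-\phi_f(0)\big)=\Psi(t),\qquad\sup_{f\in\mathcal K}\phi_f'(t)=\Psi'(t).$$

Consequently:

1. No step rule guarantees a decrease greater than $-\Psi(t_*)$, and only $t_*$ guarantees that much.
2. The step $t_*$ is the longest that never passes the minimizer on the geodesic.
3. We have $t_*\ge t_{\rm d}$.

*Proof.* The two identities are immediate if $\rho=0$. Otherwise, for $t\ge0$ the integrand in (1) is largest at $\lambda=-1$. So $\phi_f''(t)\le1+qe^{2\rho t}=\Psi''(t)$, and integration gives both upper bounds. Theorem 3(2) with $\nu=q\delta_{-1}$ shows that they are approached within $\mathcal K$. Parts 1 and 2 follow.

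Self-concordance says that $(\phi_f'')^{-1/2}$ is Lipschitz with constant $M_f/2$. For $0\le t\le t_{\rm d}$, this gives

$$\phi_f'(t)\le-\sigma+\frac{(1+q)t}{1-\frac12M_f\,t\sqrt{1+q}} .$$

The right side vanishes at $t_{\rm d}$, so part 3 follows from part 2. ∎

The number $\rho(H)$ is easy to compute. It equals 1 on the hyperboloid. At a positive definite matrix $p$, it is half the difference between the largest and smallest eigenvalues of $p^{-1}H$. We can therefore use (14) with the search directions of Ji et al. [2008].

**Algorithm 1: Conjugate Gradient Algorithm with the Optimal Damped Step**

**step 0:** Choose $x_0\in M$ and put $H_0=G_0=-\mathrm{grad}_{x_0}f$.

**step k:** Stop if $G_k=0$. Otherwise compute $t_*$ for the direction $H_k/|H_k|$, and put

$$x_{k+1}=\mathrm{Exp}_{x_k}\frac{t_*H_k}{|H_k|},\qquad G_{k+1}=-\mathrm{grad}_{x_{k+1}}f,$$

$$H_{k+1}=G_{k+1}+\frac{|G_{k+1}|^2}{\langle G_k,H_k\rangle}\,\tau H_k,$$

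where $\tau$ is parallel transport along the step. Restart with $H_{k+1}=G_{k+1}$ whenever $n-1$ divides $k+1$.

**Proposition 7.** For every Karcher cost and every initial point, Algorithm 1 either stops at the Karcher mean or converges to it at least linearly.

*Proof.* If $H_k$ is a descent direction, Theorem 6 gives $\langle G_{k+1},\tau H_k\rangle\ge0$. Hence $\langle G_{k+1},H_{k+1}\rangle\ge|G_{k+1}|^2$. By induction, every step is defined and decreases $f$.

The iterates lie in a compact sublevel set, on which $|\mathrm{grad}f|\le B$ and $\mathrm{Hess}f\le\Lambda_0I$ for some constants $B$ and $\Lambda_0$. Put $\Lambda=\Lambda_0e^{2\sqrt\kappa B}$. Then $\Psi''\le\Lambda$ on $[0,B]$, so

$$\Psi(t_*)\le\Psi(\sigma/\Lambda)\le-\sigma^2/(2\Lambda).$$

At a restart, strong convexity gives $\sigma^2=|G_k|^2\ge2(f(x_k)-\min f)$. Each cycle therefore multiplies $f-\min f$ by at most $1-1/\Lambda$. The squared distance to the mean is at most $2(f-\min f)$, which proves the claim. ∎

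## 5. ILLUSTRATIVE EXAMPLE

The gain over (12) is not bounded by a constant factor. On the hyperboloid $\{x\in\mathbb R^{n+1}:x_{n+1}^2-\sum_{i\le n}x_i^2=1,\ x_{n+1}>0\}$, take the two data points $(\pm1,0,\dots,0,\sqrt2)$ with equal weights. Their mean is $\ell(0)$, where

$$\ell(s)=(0,\sinh s,0,\dots,0,\cosh s).$$

Start at $\ell(s_0)$ with $s_0>3$. By symmetry, the iterates for either step size stay on $\ell$. By Theorem 6, they move toward the mean without passing it.

Every step (12) is shorter than $\sqrt{27}/2$. The original rule thus needs at least $2(s_0-3)/\sqrt{27}$ iterations to come within distance 3 of the mean.

Now consider (14) at the point $\ell(s)$. Strong convexity gives $\sigma\ge s$. The distance $r$ to either data point satisfies $\sinh^2r=\cosh2s$ and $r\le s+1$. By (11), with $\sinh L=1$,

$$q=\frac{r\coth r-1}{\cosh2s}\le2(s+1)e^{-2s}.$$

For $s\ge3$ and $t=s-\ln s$, the left side of (13) is at most

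$$s-\ln s+\frac{s+1}{s^2}\le s\le\sigma .$$

Hence $t_*\ge s-\ln s$, and one step reduces the distance from $s$ to at most $\ln s$. The number of iterations is therefore $O(\log^*s_0)$, where $\log^*$ is the iterated logarithm. Table 1 lists these proved bounds.

| step size | general $s_0$ | $s_0=1000$ |
|---|---|---|
| original step (12) | at least $2(s_0-3)/\sqrt{27}$ | at least 384 |
| optimal step (14) | $O(\log^*s_0)$ | at most 2 |

Table 1. Iterations needed to come within distance 3 of the mean

## 6. CONCLUSIONS

On symmetric Hadamard manifolds, formula (1) describes all restrictions of Karcher costs to a geodesic, up to limits. It yields the optimal self-concordance constant $\sqrt{16\kappa/27}$ and the optimal step based on two directional derivatives. Among Hadamard manifolds with $\mathrm{Ric}\le-(n-1)$, hyperbolic space alone has the smallest possible constant.

The optimality of (14) concerns a single step, in the worst case over all data and weights. Rules that use more information, such as the distances to the data, are not covered by the lower bound. We also leave open the best numerical factor in Theorem 2(1), which is within $\sqrt5$ of the value for symmetric spaces.
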